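\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,natbib,makecell}
\usepackage[total={6in,8.6in}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\tilde O}
\newcommand{\sm}{\mathsf{o}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SR}{SR}

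\title{Implicit Regularization in Overparameterized Matrix Sensing\\ Survives Rounding to Less Than One Bit per Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an overparameterized factorization can recover a low-rank matrix from few measurements. The known proofs show that the surplus part of the weights remains tiny. This fails when the weights are stored with a few bits, because the rounding errors alone are then as large as the signal. It has not been known whether implicit regularization survives.

We prove that it does, and we compute what the rounding costs. The weights are rounded stochastically to a grid after every step, and no high-precision copy is kept. Let $u$ be the ratio of the grid spacing to the size of a typical signal weight, so that $b$ bits correspond to $u\approx2^{-b}$. With $m$ Gaussian measurements in dimension $n$, a wide factorization reaches error $\Ot(u(n/m+n^{-1/2}))$. This includes grids with $u\gg1$, where almost all weights are zero throughout training. The term $un/m$ is sharp: for flat rank-one targets we determine the shrinkage of the estimate, including its constant. Fresh mini-batches remove this term. Stochastic gradient descent therefore reaches error $\Ot(n^{-1/2})$ from $\Ot(n)$ samples, with less than one bit per weight on average.
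\end{abstract}

\section{Introduction}
Overparameterized models can fit their training data in many ways, and the training algorithm decides which fit is found. The best understood example of this \textit{implicit regularization} is matrix sensing. An unknown $n_1\times n_2$ matrix $Y$ of low rank is observed through $m\ll n_1n_2$ linear measurements, and gradient descent is applied to
\begin{equation}\label{eq:loss}
L(U,V)=\tfrac12\norm{\A(Y)-\A(UV\T)}^2,\qquad U\in\R^{n_1\times h},\ V\in\R^{n_2\times h}.
\end{equation}
For large $h$, every matrix can be written as $UV\T$. Nevertheless, a small random initialization leads to $Y$ \citep{li18,stoger21,sol23}. \citet{wind23} showed that this conclusion tolerates adversarial multiplicative perturbations of each step. He also removed the need for exponentially small initializations, partly because they would require extended precision.

That leaves the question of how much precision the phenomenon needs. Large models are trained in formats with few bits, and the exchange rate between bits, parameters and data is studied experimentally \citep{gupta15,kumar25}. For very coarse formats, the usual practice is to accumulate the updates in a high-precision master copy of the weights \citep{courb15}. Existing theory supports this practice. Without a master copy, stochastic rounding has an error floor which a smaller learning rate does not remove \citep{li17}.

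There is a further reason for pessimism about \eqref{eq:loss}. Its analyses split the weights into a signal part of low rank and a nuisance part, and show that the latter stays very small. Rounding errors have full rank, and with a few bits per weight their Frobenius norm is comparable to that of the signal. They cannot be treated as a small perturbation, and a smaller initialization does not prevent them.

We show that recovery succeeds anyway. The nuisance part does become large, but its Gram matrix is nearly diagonal, and diagonal entries of the Gram matrix do not appear in $UV\T$. Writing $n=n_1+n_2$, we prove the following.
\begin{itemize}
\item Gradient descent with stochastic rounding and no master copy recovers $Y$ under the restricted isometry property (Theorem~\ref{thm:rip}). The operator may change adversarially in each step. The error can tend to zero even while the average number of bits per weight tends to zero.
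\item With fresh Gaussian mini-batches, $\Ot(n)$ samples and less than one bit per weight give error $\Ot(n^{-1/2})$ (Theorem~\ref{thm:sgd}).
\item On a fixed data set, rounding shrinks the estimate, although every rounding is unbiased. We compute the shrinkage to leading order for flat rank-one targets (Theorem~\ref{thm:exact}). It matches the upper bound, and shows that one more bit is worth twice the data.
\end{itemize}

\textbf{Notations.} The norms $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$ are the operator, Frobenius and nuclear norms, and $\norm\cdot_1$ is the sum of the absolute values of the entries. We stack $W=\binom UV\in\R^{n\times h}$, and put $X=UV\T$ and $R=Y-X$. The dilation of an $n_1\times n_2$ matrix $S$ is $\hat S=\left(\begin{smallmatrix}0&S\\S\T&0\end{smallmatrix}\right)$. Both $a\lesssim b$ and $a=\Ot(b)$ mean $|a|\le\Lambda^cb$, where $c$ is universal and $\Lambda$ is defined in Assumption~\ref{asm}. For fixed rank, condition number and failure probability, $\Lambda$ is a logarithmic factor.

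\section{Main results}
Fix a grid spacing $\Delta>0$. The stochastic rounding $\SR(x)$ is one of the two multiples of $\Delta$ adjacent to $x$, chosen at random so that $\E\SR(x)=x$. Matrices are rounded entrywise, with independent randomness for each entry and each step.

\begin{definition}[Rounded Gradient Descent]\label{def:rgd}
Given measurements $y_k=\A_k(Y)+e_k$, rounded gradient descent with learning rate $\eta$ is the iteration
\[
W_{k+1}=\SR\big(W_k-\eta\nabla L_k(W_k)\big),\qquad L_k(W)=\tfrac12\norm{y_k-\A_k(UV\T)}^2 .
\]
Its \textit{coarseness} is $u\coloneqq\Delta\sqrt{nh}$.
\end{definition}

The gradient is computed exactly, but only the integer matrix $W_k/\Delta$ is carried to the next step. We normalize $\norm Y=1$. A balanced factorization of $Y$ then has root mean square entry about $1/\sqrt{nh}$, and $u$ is the grid spacing in this unit.

\begin{assumption}\label{asm}
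The target has rank $r$, norm $\norm Y=1$ and $\sigma_r(Y)=1/\kappa$. For some $\theta\in(0,1]$, put $\epsilon^2=\theta u$. The entries of $W_0$ are i.i.d.\ symmetric multiples of $\Delta$, with variance $\epsilon^2/(nh)$ and magnitude at most $\Delta+\epsilon/\sqrt{nh}$. For a failure probability $\delta\in(0,1)$, let
\[
\Lambda=1000\,\frac{r\kappa}{\delta}\log\Big(h+\frac n{\epsilon^2}+\frac1\eta\Big).
\]
For a sufficiently large universal constant $C$, we require
\[
\eta\le\Lambda^{-C},\qquad u\le\Lambda^{-C}\sqrt n,\qquad h\ge\Lambda^C\,\frac{n(1+u)}{\theta^2}.
\]
The number of steps is $K=\lceil\Lambda^3/\eta\rceil$.
\end{assumption}

\begin{remark}
Such an initialization is given by $\SR(\pm x)$, with random signs and a suitable $x>0$. For the two upper bounds one may simply take $\theta=1$.
\end{remark}

\subsection{Low-precision matrix sensing with RIP measurements}
\begin{definition}[RIP]
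An operator $\A$ has the restricted isometry property with rank $s$ and constant $\rho$ if $\big|\norm{\A(X)}^2-\norm X_F^2\big|\le\rho\norm X_F^2$ whenever $\rank(X)\le s$.
\end{definition}

A \textit{Gaussian operator} is $X\mapsto m^{-1/2}(\ip{B_i}X)_{i\le m}$, where the $B_i$ have independent standard normal entries. With probability $1-O(e^{-cn})$ it has RIP with rank $s$ and constant $O(\sqrt{sn/m})$, provided this constant is below one \citep{candes11}.

\begin{theorem}\label{thm:rip}
Let Assumption~\ref{asm} hold, and let $s\ge u$ be a positive integer. Suppose each $\A_k$ has RIP with rank $2s$ and constant $\rho\le\Lambda^{-C}$, and $\norm{e_k}\le\xi\le\rho$. Both $\A_k$ and $e_k$ may depend on $W_0,\dots,W_k$. Then, with probability at least $1-\delta$, rounded gradient descent satisfies $\max_{k\le K}\norm{W_k}_F^2\lesssim1+u$ and
\[
\norm{Y-U_KV_K\T}_F\lesssim u\left(\frac{\rho^2}s+\frac nh+\frac1{\sqrt n}\right)+\xi .
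\]
\end{theorem}

\textbf{Sample complexity:} A fixed Gaussian operator with $m\ge\Lambda^{3C}n(1+u)$ measurements qualifies, with $s=\lceil u\rceil$. Without noise, the error is then
\[
\Ot\left(u\Big(\frac nm+\frac nh+\frac1{\sqrt n}\Big)\right).
\]

\textbf{Number of bits:} The stored integers have mean square $\norm{W_k}_F^2/u^2\lesssim(1+u)/u^2$. If $u=2^{-b}\le1$, a variable-length code therefore uses $b+O(\log\Lambda)$ bits per weight on average. If $u\ge1$, only a fraction $\Ot(1/u)$ of the weights is nonzero. The average then drops below one bit once $u$ exceeds a fixed power of $\Lambda$. For example, $u=n^{0.1}$ and $m=h=n^{1.5}$ give error $\Ot(n^{-0.4})$ with $\Ot(n^{-0.1})$ bits per weight. No incoherence of $Y$ is assumed.

\textbf{Overparameterization:} Vanishing error at bounded precision needs a wide model. With bounded width and $O(1)$ bits per weight, only $e^{O(n)}$ matrices can be represented. By a volume argument, some rank-one target is then missed by a constant.

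\textbf{Comparison with \citet{wind23}:} That work allows errors of the form $\eta\tilde E_kW_k$ with $\tilde E_k$ small. A rounding error is instead of order $\sqrt\eta$, so for small $\eta$ it is far larger than the gradient step. The accumulated errors give the nuisance part a squared Frobenius norm of order up to $u$, which can exceed that of the signal. Our dependence on $r$, $\kappa$ and $\delta$ is polynomial and is not optimized. In exact arithmetic his bounds are better in these parameters.

\subsection{Low-precision matrix sensing with mini-batch stochastic gradient descent}
\begin{theorem}\label{thm:sgd}
Let Assumption~\ref{asm} hold and let $e_k=0$. Suppose each $\A_k$ is a fresh Gaussian operator with $m\ge\Lambda^Cn(1+u)$ measurements. Then, with probability at least $1-\delta$, we have $\max_{k\le K}\norm{W_k}_F^2\lesssim1+u$ and
\[
\norm{Y-U_KV_K\T}_F\lesssim\frac u{\sqrt n}.
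\]
\end{theorem}

\textbf{Sample complexity:} With $\eta=\Lambda^{-C}$, the total number of samples is $Km=\Ot(n(1+u))$. Taking $u$ to be a power of $\Lambda$ gives the claim in the abstract.

\subsection{The exact cost of rounding}
The next result shows that the term $un/m$ is really present when the data are reused.

\begin{theorem}\label{thm:exact}
Let $n_1=n_2=d\to\infty$, and let $Y$ be a rank-one matrix with entries $\pm1/d$. Fix exponents $0<\alpha<1/2$, $\beta<\alpha/2$ and $0<\gamma<\alpha-2\max(\beta,0)$. Use one Gaussian operator in all steps, without noise, and take
\[
m=\lceil d^{1+\alpha}\rceil,\qquad u=d^\beta,\qquad h\ge d^2,\qquad\eta\le\min(1,u)/d,
\]
with $h$ and $1/\eta$ polynomially bounded in $d$. Choose $W_0$ and $K$ as in Assumption~\ref{asm}, with $\theta=d^{-\gamma}$ and $\delta=1/\log d$. Then
\[
\frac m{ud}\,\ip{Y-U_KV_K\T}{Y}\ \longrightarrow\ \frac2{\sqrt\pi}\qquad\text{in probability.}
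\]
\end{theorem}

\textbf{Sharpness:} Since $\norm Y_F=1$, the Frobenius error is at least $(2/\sqrt\pi-o(1))\,ud/m$. Theorem~\ref{thm:rip} is therefore tight up to logarithms in this range, which contains fine grids ($\beta<0$), grids of about one bit ($\beta=0$) and coarser ones ($\beta>0$). The limit does not involve $\eta$ or $\theta$. It also separates the two algorithms: for $u=1$, reusing $d^{1+\alpha}$ samples gives error at least of order $d^{-\alpha}$, while one pass over $\Ot(d)$ samples gives $\Ot(d^{-1/2})$.

\textbf{Bits, data and width:} The shrinkage is proportional to $\Delta\sqrt h/m$. Halving the grid spacing has the same effect as doubling the data. On a fixed grid, it grows as the square root of the width.

\textbf{Limitations:} We treat uniform grids, widths $h\ge n$, and a prescribed number of steps. We do not analyze floating-point grids or unlimited training time. The lower bound is proved only in the setting of Theorem~\ref{thm:exact}.

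\section{Related work}
\begin{table}[ht]
\centering\small
\begin{tabular}{|c|cc|}
\hline
&Convex or exactly parameterized&Overparameterized\\\hline
Exact arithmetic&\citet{stoger24}&\makecell{\citet{li18};\\\citet{stoger21};\\\citet{sol23};\\\citet{wind23}}\\\hline
Master copy&\citet{li17}&\citet{daliri24}\\\hline
Rounded weights only&\makecell{\citet{li17};\\\citet{lidesa19};\\\citet{dasgupta25}}&(This work)\\\hline
\end{tabular}
\caption{Some convergence guarantees, arranged by how the weights are stored.}\label{tab}
\end{table}

Table~\ref{tab} places our results among earlier ones. Recovery from a small initialization was proved for positive semidefinite targets by \citet{li18} and \citet{stoger21}, and for general targets by \citet{sol23} and \citet{wind23}. \citet{stoger24} obtain a sample size linear in the rank, with the exact rank and a spectral initialization. Splitting the weights into signal and nuisance comes from this literature. From \citet{wind23} we also take the dilation notation, the model with changing operators, and the idea of reading a discrete iteration as a perturbed gradient flow.

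For low-precision training, \citet{li17} prove error floors for stochastic rounding on convex problems. They use the fact that the rounding variance is at most the grid spacing times the length of the step, which is also our starting point. \citet{lidesa19} give dimension-free bounds for convex problems. The closest nonconvex result known to us is by \citet{dasgupta25}, who analyze Oja's algorithm with a quantized vector. There the accuracy is limited by the resolution of that single vector. \citet{daliri24} study wide one-bit networks with latent real weights in the kernel regime. We know of no earlier guarantee that an overparameterized factorization keeps its sample efficiency when only rounded weights are stored.

The shrinkage in Theorem~\ref{thm:exact} resembles the effective ridge penalty created by many weak features in linear regression \citep{bartlett20}. Here the weak features are produced by the rounding during training.

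\section{Rounded gradient descent with perturbations}
All three theorems follow from an analysis of the iteration
\begin{equation}\label{eq:iter}
W_{k+1}=\SR(W_k+\eta\hat S_kW_k),\qquad S_k=R_k+E_k .
\end{equation}
Definition~\ref{def:rgd} is the case $E_k=(\A_k^*\A_k-I)(R_k)+\A_k^*(e_k)$. Let $\F_k$ contain everything determined before the rounding in step $k$, including $E_k$. Let $\norm E_{(s)}$ be the Frobenius norm of the best rank-$s$ approximation of $E$.

\begin{theorem}\label{thm:master}
Let Assumption~\ref{asm} hold. Let $s\ge u$ be a positive integer, and suppose that $\norm{E_k}_{(s)}\le\rho\le\Lambda^{-C}$ for all $k$. Put $\lambda=\rho/\sqrt s$. Then there are decreasing events $\G_k\in\F_k$, with $\mathbb P(\G_K)\ge1-\delta/4$, such that the following hold on $\G_k$.
\begin{enumerate}
\item $\norm{W_k}_F^2\lesssim1+u$ and $\norm{R_k}_F\lesssim1$.
\item There is a matrix $\tilde X_k$ with $\rank(X_k-\tilde X_k)\le2r$ and
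\[
\norm{\tilde X_k}_F\lesssim\frac u{\sqrt n},\qquad\norm{\tilde X_k}_*\lesssim u\Big(\lambda+\frac1{\sqrt n}+\sqrt{\frac nh}\Big).
\]
\item If $K/4\le k<K$, then
\[
\E\big[\norm{R_{k+1}}_F^2\mid\F_k\big]\le\Big(1-\frac\eta{32\kappa^2}\Big)\norm{R_k}_F^2+\eta\,\Ot\Big(\norm{E_k}^2+\frac{u^2}n\Big).
\]
\end{enumerate}
The hidden exponents do not depend on $C$.
\end{theorem}

The nuclear norm bound is the main point. The size of the nuisance weights alone would give only $\norm{\tilde X_k}_*\lesssim u$.

\begin{corollary}\label{cor}
Suppose also that $\norm{E_k}\lesssim\rho\norm{R_k}_F+\phi$ on $\G_k$, for a number $\phi\ge u/\sqrt n$. Then $\E[1_{\G_k}\norm{R_k}_F^2]\lesssim\phi^2$ for $K/2\le k\le K$. In particular, with probability at least $1-\delta/2$, the event $\G_K$ holds and $\norm{R_K}_F\lesssim\phi$.
\end{corollary}
\begin{proof}
Call the expectation $z_k$. For large $C$, item 3 gives $z_{k+1}\le(1-\eta/(64\kappa^2))z_k+\eta\Ot(\phi^2)$ when $k\ge K/4$. By time $K/2$, the starting value $\Ot(1)$ has been multiplied by at most $\exp(-\Lambda^3/(300\kappa^2))\le(\epsilon^2/n)^2\le\phi^2$. The last claim is Markov's inequality, since $1/\delta\le\Lambda$.
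\end{proof}

\section{Proofs of Theorems \ref{thm:rip} and \ref{thm:sgd}}
In both proofs we replace $E_k$ by zero whenever it violates a prescribed bound. We apply Theorem~\ref{thm:master} to the modified iteration, and then show that no replacement takes place.

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
By polarization, RIP gives $|\ip{(\A^*\A-I)B}{B'}|\le\rho\norm B_F\norm{B'}_F$ for $B,B'$ of rank at most $s$. Split the singular value decomposition of an arbitrary $B$ into consecutive blocks of rank $s$. Their Frobenius norms sum to at most $\norm B_F+\norm B_*/\sqrt s$. Hence
\begin{equation}\label{eq:rip}
\norm{(\A^*\A-I)B}_{(s)}\le\rho\big(\norm B_F+\norm B_*/\sqrt s\big).
\end{equation}
Also $\norm{\A_k^*(e_k)}_{(s)}\le2\xi$.

Replace $E_k$ by zero if $\norm{E_k}_{(s)}>\rho'\coloneqq\Lambda^{c_0}\rho$, where $c_0$ is chosen below. Theorem~\ref{thm:master} applies with $\rho'$ if $C-c_0$ is large. On $\G_k$, the matrix $R_k+\tilde X_k$ has rank at most $3r$. Thus the unmodified perturbation satisfies
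\begin{equation}\label{eq:Ebound}
\norm{E_k}_{(s)}\lesssim\rho\norm{R_k}_F+\rho u\Big(\frac{\rho'}s+\frac1{\sqrt n}+\sqrt{\frac n{hs}}\Big)+\xi .
\end{equation}
We have $u\le s$, $u\le\sqrt n$ and $un\le h$. So the right side is at most $\Lambda^c\rho$, with $c$ independent of $c_0$. If $c_0$ is large enough, no replacement occurs on $\G_K$. Finally, $\rho\sqrt{n/(hs)}\le\rho^2/s+n/h$, so \eqref{eq:Ebound} verifies Corollary~\ref{cor} with $\phi=u(\rho^2/s+n/h+n^{-1/2})+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Fix $B$ with $\norm B_F=1$. Splitting each Gaussian measurement matrix into its component along $B$ and the rest shows that, in distribution,
\begin{equation}\label{eq:gauss}
(\A^*\A-I)B=(\chi-1)B+\sqrt{\chi/m}\,\big(B'-\ip{B'}BB\big).
\end{equation}
Here $m\chi$ is chi-square with $m$ degrees of freedom, and $B'$ is an independent standard Gaussian matrix. Since $\log(K/\delta)\lesssim1$, standard tail bounds give $\norm{E_k}\lesssim\sqrt{n/m}\,\norm{R_k}_F$, except with conditional probability $\delta/(4K)$.

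Put $s=\lceil u\rceil$ and $\rho'=\Lambda^{c_0}\sqrt{sn/m}$. Replace $E_k$ by zero if the preceding bound fails or $\norm{E_k}_{(s)}>\rho'$. We have $\norm{E_k}_{(s)}\le\sqrt s\norm{E_k}$, and $\norm{R_k}_F\lesssim1$ on $\G_k$. For large $c_0$, a replacement on $\G_k$ therefore requires the tail bound to fail. This has total probability at most $\delta/4$. Apply Corollary~\ref{cor} with $\phi=u/\sqrt n$.
\end{proof}

\section{Proof overview for Theorems \ref{thm:master} and \ref{thm:exact}}
The complete proofs are in Appendices~\ref{app:master} and~\ref{app:exact}.

\subsection{Setup}\label{s:setup}
Let $Y=U_Y\Sigma V_Y\T$ be a compact singular value decomposition, and define
\[
J=\begin{pmatrix}I_{n_1}&0\\0&-I_{n_2}\end{pmatrix},\quad P_+=\tfrac1{\sqrt2}\begin{pmatrix}U_Y\T&V_Y\T\end{pmatrix},\quad P_-=P_+J,\quad P_\perp=I-P_+\T P_+ .
\]
Then $\hat Y=P_+\T\Sigma P_+-P_-\T\Sigma P_-$ and $\hat R=\hat Y-\frac12(WW\T-JWW\T J)$. We track the aligned part $A_k=P_+W_k$ and the deficit $\Omega_k=\Sigma-\frac12A_kA_k\T$.

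\subsection{Warm-up phase}
The sum of the rounding errors is large in Frobenius norm but small in operator norm. After subtracting it, the iterates follow a perturbed gradient flow. This shows that $\hat S_k$ is nearly block diagonal with respect to $P_+$ and $P_\perp$.

We then let the linear maps $I+\eta\hat S_k$ transport the row space of $P_+$, and project $W_k$ along the transported subspace. The resulting nuisance part $\tilde W_k$ obeys a linear recursion with martingale noise. Its Gram matrix is, up to a small error in nuclear norm,
\[
\tilde W_k\tilde W_k\T\approx(\text{diagonal})+\eta\sum_{i<k}\big(\hat E_i\tilde W_i\tilde W_i\T+\tilde W_i\tilde W_i\T\hat E_i\big).
\]
The diagonal term has trace $\Ot(u)$, but it does not enter the off-diagonal block $\tilde X_k$. The sum is smaller by a factor of about $\lambda$. A determinant argument shows that the deficit becomes small before time $K/4$.

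\subsection{Local convergence phase}
The variance of a rounding is at most proportional to the length of the step, so the noise decreases with the residual. This gives item 3 of Theorem~\ref{thm:master}. For a fixed operator, $\tilde X_k$ points along $(\A^*\A-I)Y$ and fits part of the measurements. The signal part fits only what is left, which causes the shrinkage in Theorem~\ref{thm:exact}.

\appendix
\section{Additional notations and tools}
For matrices, $\Ot(b)$, $\Ot_F(b)$ and $\Ot_*(b)$ denote terms whose operator, Frobenius and nuclear norm is $\lesssim b$, respectively. Hidden exponents never depend on $C$. Put
\[
\omega=\rho+\eta+(u/\sqrt n)^{1/2}\le3\Lambda^{-C/2}.
\]
We choose $C$ last, so each term $\Ot(\omega)$ is below any required negative power of $\Lambda$. In particular, $\eta\Ot(\omega)\le1/K$, because $K\eta\lesssim1$. ``With high probability'' means with probability at least $1-\delta/100$. Appendix~\ref{app:master} uses fewer than 25 such events. We need four standard tools.

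\begin{itemize}
\item[(T1)] Consider a $d_1\times d_2$ matrix martingale started at zero, with differences $D$ of norm at most $b$. Suppose that the sums of the conditional expectations of $DD\T$ and of $D\T D$ have norm at most $v$. Then its norm ever exceeds $t$ with probability at most $(d_1+d_2)\exp(-\frac{t^2/2}{v+bt/3})$ \citep[Corollary 1.3]{tropp11}. For $d_1,d_2\le h$, its maximal norm is thus $\lesssim\sqrt v+b$ with high probability.
\item[(T2)] Let $z_k\ge0$ satisfy $\E[z_{k+1}\mid\F_k]\le(1+2/K)z_k+b/K$. Then $\E z_k\le e^2(\E z_0+b)$, and $\max_{k\le K}z_k\lesssim\E z_0+b$ with high probability. Indeed, $(1+2/K)^{-k}z_k+b(1-k/K)$ is a nonnegative supermartingale.
\item[(T3)] If the expected squared increments of a Euclidean martingale started at zero sum to $v$, its maximal norm is $\lesssim\sqrt v$ with high probability. This is Doob's inequality.
\item[(T4)] Let $x_{k+1}=\mathcal L_kx_k+g_k+\zeta_k$ in a normed space, where the linear maps satisfy $\norm{\mathcal L_k}\le1+1/K$ and $\norm{\mathcal L_k-I}\lesssim\eta$. Then for $k\le K$,
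\[
\norm{x_k}\lesssim\norm{x_0}+\sum_{i<k}\norm{g_i}+\max_{l\le k}\Big\|\sum_{i<l}\zeta_i\Big\|.
\]
To see this, unroll the recursion for $x_k-\sum_{i<k}\zeta_i$.
\end{itemize}

\section{Proof of Theorem \ref{thm:master}}\label{app:master}
\subsection{Setup}
We use the notation of Section~\ref{s:setup}. Write \eqref{eq:iter} as $W_{k+1}=W_k+\eta G_k+\Xi_k$, with $G_k=\hat S_kW_k$. Given $\F_k$, the entries of $\Xi_k$ are independent, centered and bounded by $\Delta$. A step $g$ from a grid point has rounding variance $f(\Delta-f)$, where $f=|g|\bmod\Delta$. Dropping $k$, the variances $v_{ij}$ therefore satisfy
\begin{equation}\label{eq:var}
\eta\Delta|G_{ij}|-\eta^2G_{ij}^2\le v_{ij}\le\eta\Delta|G_{ij}| .
\end{equation}
The matrix $N_k=\E[\Xi_k\Xi_k\T\mid\F_k]$ is diagonal, with entries $\sum_jv_{ij}$. Let $c_j=\sum_iv_{ij}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sums}
N_{ii}\le\frac{\eta u}{\sqrt n}\norm{G_{i,:}},\qquad c_j\le\frac{\eta u}{\sqrt h}\norm{G_{:,j}},\qquad\tr N\le\eta u\norm G_F .
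\end{equation}
Splitting off the best rank-$s$ approximation of $E_k$ gives
\begin{equation}\label{eq:Esplit}
\norm{E_k}\le\rho,\qquad\hat E_k=\Ot_F(1)+\Ot(\lambda),\qquad\lambda^2u\le\rho^2 .
\end{equation}
Finally, let $\Gamma=(\sqrt n/\epsilon)A_0\T\in\R^{h\times r}$, with rows $\Gamma_j$.

\begin{lemma}\label{lem:init}
The columns $w_j$ of $W_0$ satisfy $\E\sum_j\norm{w_j}^4\lesssim u^2/h$. With high probability,
\[
\norm{W_0}\lesssim\frac\epsilon{\sqrt n},\qquad\norm{\Gamma\T\Gamma-I}\le\frac14,\qquad\sum_j\norm{\Gamma_j}^4\lesssim\frac{1+u/\theta}h .
\]
\end{lemma}
\begin{proof}
Put $\sigma^2=\epsilon^2/(nh)$, so that $\Delta^2/\sigma^2=u/\theta\le h$. Then $\E\norm{w_j}^4\le n^2\sigma^4+n\sigma^2(\Delta+\sigma)^2\lesssim u^2/h^2$. The bound on $\norm{W_0}$ is (T1), with the entries revealed one at a time and $v=h\sigma^2$. For a unit vector $p$, we have $\E\ip p{w_j}^4\le3\sigma^4+\sigma^2(\Delta+\sigma)^2$. Hence $\E\sum_j\norm{\Gamma_j}^4\lesssim(1+u/\theta)/h$. The rows of $\Gamma$ are independent and $\E\Gamma\T\Gamma=I$, so this quantity also bounds $\E\norm{\Gamma\T\Gamma-I}_F^2$. Apply Markov's inequality and the lower bound on $h$.
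\end{proof}

\subsection{Proofs for the warm-up phase}
\begin{lemma}\label{lem:coarse}
Outside the failure events of Lemma~\ref{lem:init} and one application of (T1), the following hold for all $l\le k\le K$:
\begin{gather}
\norm{W_k}\le2,\quad\norm{P_\perp W_k}\lesssim\omega,\quad\Omega_k\succeq-\Ot(\omega)I,\quad\norm{\Omega_k}\le\norm{\Omega_l}+\Ot(\omega),\label{eq:coarse}\\
\hat S_k=P_+\T\Omega_kP_+-P_-\T\Omega_kP_-+\Ot(\omega).\label{eq:blocks}
\end{gather}
\end{lemma}
\begin{proof}
Stop at the first time when $\norm{W_k}>2$, or at time $K$. Before this time, $\norm{S_k}\le4$ and $\norm{G_k}\le8$. Apply (T1) entry by entry to $\Theta_k=\sum_{i<k}\Xi_i$. By \eqref{eq:sums} and $h\ge n$, we get $\norm{\Theta_k}\lesssim(u/\sqrt n)^{1/2}+\Delta\lesssim\omega$, up to and including the stopping time.

Let $\bar W_t$ interpolate linearly between the values $W_k-\Theta_k$ at $t=k\eta$. On the $k$th interval its derivative is $\hat S_kW_k$, and $\bar W_t=W_k+\Ot(\omega)$. Thus
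\[
\tfrac d{dt}\bar W=\hat R(\bar W)\bar W+\Ot(\omega),\qquad\norm{\bar W_0}\lesssim\omega,
\]
where $\hat R(\bar W)$ is the dilated residual of $\bar W$. It anticommutes with $J$, so $\bar W\T J\bar W$ has derivative $\Ot(\omega)$ and remains $\Ot(\omega)$. Consequently
\begin{equation}\label{eq:flow}
\tfrac d{dt}\bar W=\hat Y\bar W-\tfrac12\bar W\bar W\T\bar W+\Ot(\omega).
\end{equation}
Extreme singular values and eigenvalues are Lipschitz in $t$. At almost every time, their derivatives are obtained by testing against the corresponding unit vectors.

First, \eqref{eq:flow} gives $\frac d{dt}\norm{\bar W}\le\norm{\bar W}-\frac12\norm{\bar W}^3+\Ot(\omega)$. So $\norm{\bar W}\le3/2$, and $\norm{W_k}$ never exceeds 2.

Second, $B=P_\perp\bar W$ satisfies $\dot B=(P_\perp\hat Y)B-\frac12B\bar W\T\bar W+\Ot(\omega)$. Since $P_\perp\hat Y\preceq0$ and $\bar W\T\bar W\succeq0$, we have $\frac d{dt}\norm B\le\Ot(\omega)$. Hence $\norm B\lesssim\omega$.

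Third, put $\bar A=P_+\bar W$ and $\bar\Omega=\Sigma-\frac12\bar A\bar A\T$. Then $\frac d{dt}\bar A=\bar\Omega\bar A+\Ot(\omega)$, so
\[
\tfrac d{dt}\bar\Omega=-\tfrac12(\bar\Omega\bar A\bar A\T+\bar A\bar A\T\bar\Omega)+\Ot(\omega).
\]
Testing against a unit eigenvector $v$ with eigenvalue $\mu$ gives $-\mu\norm{\bar A\T v}^2+\Ot(\omega)$. Thus $\norm{\bar\Omega}$ and the negative part of the least eigenvalue both increase at rate at most $\Ot(\omega)$. As $\bar\Omega_0\succeq0$, this proves \eqref{eq:coarse}. Substituting $W_k=P_+\T A_k+\Ot(\omega)$ into $\hat R_k$ gives \eqref{eq:blocks}.
\end{proof}

We now define the nuisance part. Starting from $F_0=0\in\R^{n\times r}$, define $Q_k\in\R^{r\times r}$ and $F_{k+1}$ by
\[
(I+\eta\hat S_k)(P_+\T+F_k)=(P_+\T+F_{k+1})Q_k,\qquad P_+F_{k+1}=0 .
\]
Put $\Pi_k=I-(P_+\T+F_k)P_+$, $\tilde W_k=\Pi_kW_k$ and $L_k=I+\eta\Pi_{k+1}\hat S_kP_\perp$. The matrices $Q_k$, $\Pi_{k+1}$ and $L_k$ are $\F_k$-measurable. Note that
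\begin{equation}\label{eq:split}
W_k=(P_+\T+F_k)A_k+\tilde W_k,\qquad P_+\tilde W_k=0 .
\end{equation}

\begin{lemma}\label{lem:split}
Suppose \eqref{eq:coarse} and \eqref{eq:blocks} hold up to time $k$. Then $\norm{F_{k+1}}\lesssim\omega$ and $Q_k=I+\eta\Omega_k+\eta\Ot(\omega)$. Both $\norm{Q_k^{-1}}$ and $\norm{L_k}$ are at most $1+\eta\Ot(\omega)$, and
\begin{equation}\label{eq:rec}
\tilde W_{k+1}=L_k\tilde W_k+\Pi_{k+1}\Xi_k,\qquad A_{k+1}=Q_kA_k+\eta P_+\hat S_kP_\perp\tilde W_k+P_+\Xi_k .
\end{equation}
\end{lemma}
\begin{proof}
Projecting the defining equation gives
\[
Q_k=I+\eta P_+\hat S_k(P_+\T+F_k),\qquad F_{k+1}=\big[\eta P_\perp\hat S_kP_+\T+(I+\eta P_\perp\hat S_kP_\perp)F_k\big]Q_k^{-1}.
\]
By \eqref{eq:coarse} and \eqref{eq:blocks}, $P_+\hat S_kP_\perp=\Ot(\omega)$, and the eigenvalues of $P_\perp\hat S_kP_\perp$ lie in $[-4,\Ot(\omega)]$. While $\norm{F_k}\le1$, this proves the claims on $Q_k$ and gives $\norm{F_{k+1}}\le\norm{F_k}+\eta\Ot(\omega)$. Induction bounds $F_{k+1}$. Next, $L_k=I+\eta P_\perp\hat S_kP_\perp-\eta F_{k+1}P_+\hat S_kP_\perp$, which bounds $L_k$. Finally, \eqref{eq:rec} follows from \eqref{eq:split}, because $\Pi_{k+1}(P_+\T+F_{k+1})=0$ and $\Pi_{k+1}\tilde W_k=\tilde W_k$.
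\end{proof}

Let $\tilde Z_k=\tilde W_k\tilde W_k\T$, and let $\tilde X_k$ be its upper right $n_1\times n_2$ block. By \eqref{eq:split}, both $W_kW_k\T-\tilde Z_k$ and $X_k-\tilde X_k$ have rank at most $2r$.

\begin{lemma}\label{lem:nuis}
Outside two further failure events, the following hold for all $k\le K$. The Frobenius norms of $W_kW_k\T$, $R_k$ and $G_k$ are $\lesssim1$. Moreover, $\tr\tilde Z_k\lesssim u$, $\norm{\tilde Z_k}_F\lesssim u/\sqrt n$, and
\begin{equation}\label{eq:key}
\tilde Z_k=\frac{\epsilon^2}nI+\sum_{i<k}N_i+\eta\sum_{i<k}\big(\hat E_i\tilde Z_i+\tilde Z_i\hat E_i\big)+\Ot_*\Big(u\Big(\lambda^2+\frac1{\sqrt n}+\sqrt{\frac nh}\Big)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which a bound of Lemma~\ref{lem:init} or~\ref{lem:coarse} fails, or $\norm{\tilde Z_k}_F>1$, or $\lambda^2\tr\tilde Z_k>1$. All processes are stopped at $\tau$. For $k<\tau$, the rank bound above gives $\norm{W_kW_k\T}_F\lesssim1$ and $\norm{R_k}_F\lesssim1$. Then \eqref{eq:Esplit} gives $\norm{G_k}_F\lesssim\norm{W_k}+\lambda\norm{W_k}_F\lesssim1$.

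\emph{Trace.} By \eqref{eq:rec} and \eqref{eq:sums}, $\E[\tr\tilde Z_{k+1}\mid\F_k]\le(1+1/K)\tr\tilde Z_k+\eta\Ot(u)$. Also $\E\tr\tilde Z_0\le\epsilon^2\le u$. So (T2) gives $\max_k\tr\tilde Z_k\lesssim u$.

\emph{Fluctuations.} Write
\begin{equation}\label{eq:gram}
\tilde Z_0=\frac{\epsilon^2}nP_\perp+M_{-1},\qquad\tilde Z_{k+1}=L_k\tilde Z_kL_k\T+\Pi_{k+1}N_k\Pi_{k+1}\T+M_k,
\end{equation}
where the $M_k$ are martingale differences. Let $f_k$ be the sum of the fourth powers of the column norms of $\tilde W_k$. Let $x_j$ and $\zeta_j$ be the columns of $L_k\tilde W_k$ and $\Pi_{k+1}\Xi_k$. Conditionally on $\F_k$, we have $\E\norm{\zeta_j}^2\le4c_j$ and $\E\norm{\zeta_j}^4\le16(c_j^2+\Delta^2c_j)$. Expanding the fourth power and using \eqref{eq:sums},
\begin{align*}
q_k\coloneqq\sum_j\big(\E\norm{x_j+\zeta_j}^4-\norm{x_j}^4\big)&\le\sum_j\big(8\norm{x_j}^2\E\norm{\zeta_j}^2+3\E\norm{\zeta_j}^4\big)\\
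&\lesssim\frac{\eta u}{\sqrt h}\sqrt{f_k}+\frac{\eta^2u^2}h+\eta u\Delta^2 .
\end{align*}
Since $u\Delta^2\le u^2/h$, Young's inequality gives $q_k\le(f_k+\Ot(u^2/h))/K$. We also have $\E[f_{k+1}\mid\F_k]\le(1+1/K)f_k+q_k$. Lemma~\ref{lem:init} and (T2) therefore give $\E f_k\lesssim u^2/h$ and $\sum_k\E q_k\lesssim u^2/h$.

The columns are conditionally independent, and $\norm{\E(x_j+\zeta_j)(x_j+\zeta_j)\T}_F\ge\norm{x_j}^2$. Hence $\E[\norm{M_k}_F^2\mid\F_k]\le q_k$. Likewise, $\E\norm{M_{-1}}_F^2\le\E f_0$. By (T3),
\begin{equation}\label{eq:mart}
\max_k\Big\|\sum_{-1\le i<k}M_i\Big\|_F\lesssim\frac u{\sqrt h}.
\end{equation}

\emph{Frobenius norm.} By \eqref{eq:sums}, $\norm{N_k}_F\lesssim\eta u/\sqrt n$. Apply (T4) to \eqref{eq:gram} to get $\norm{\tilde Z_k}_F\lesssim u/\sqrt n$. This and the trace bound hold up to and including time $\min(\tau,K)$. They give $\norm{\tilde Z_k}_F\lesssim\omega^2$ and $\lambda^2\tr\tilde Z_k\lesssim\omega^2$, so $\tau>K$.

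\emph{Expansion.} The matrices $\Pi_{k+1}$ and $P_\perp$ differ from $I$ by bounded matrices of rank $r$. Hence $L_k=I+\eta\hat E_k+\eta\Ot_F(1)$ and $\Pi_{k+1}N_k\Pi_{k+1}\T=N_k+\eta\Ot_*(u/\sqrt n)$. We use $\norm{BB'}_*\le\norm B_F\norm{B'}_F$ for the terms linear in $L_k-I$. For the quadratic term, \eqref{eq:Esplit} gives $\norm{(L_k-I)\tilde W_k}_F^2\lesssim\eta^2(\norm{\tilde Z_k}+\lambda^2\tr\tilde Z_k)$. Therefore
\[
L_k\tilde Z_kL_k\T=\tilde Z_k+\eta(\hat E_k\tilde Z_k+\tilde Z_k\hat E_k)+\eta\Ot_*\big(u/\sqrt n+\lambda^2u\big).
\]
Now sum \eqref{eq:gram}. By \eqref{eq:mart}, the martingale has nuclear norm $\lesssim u\sqrt{n/h}$. Replacing $P_\perp$ by $I$ in $\tilde Z_0$ costs $r\epsilon^2/n$. This proves \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:growth}
Outside two further failure events, $\norm{R_k}\le1/(4\kappa)$ for $K/4\le k\le K$.
\end{lemma}
\begin{proof}
Condition on an initialization satisfying Lemma~\ref{lem:init}, and keep the stopping time $\tau$. By \eqref{eq:sums} and Cauchy--Schwarz,
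\[
\E\big[\norm{\Xi_k\Gamma}_F^2\mid\F_k\big]=\sum_jc_j\norm{\Gamma_j}^2\lesssim\frac{\eta u\sqrt{1+u/\theta}}h\lesssim\eta\,\Lambda^{-C}\frac{\epsilon^2}n .
\]
Multiply the first recursion in \eqref{eq:rec} by $\Gamma$. Then (T2) gives $\norm{\tilde W_k\Gamma}_F\lesssim\epsilon/\sqrt n$.

Put $\Psi_k=Q_{k-1}\cdots Q_0$, so that $\norm{\Psi_k^{-1}}\le2$. The second recursion gives
\begin{equation}\label{eq:duhamel}
\Psi_k^{-1}A_k=A_0+\eta\sum_{i<k}\Psi_{i+1}^{-1}P_+\hat S_iP_\perp\tilde W_i+\sum_{i<k}\Psi_{i+1}^{-1}P_+\Xi_i .
\end{equation}
Multiply by $\Gamma$ on the right. The first term becomes $(\epsilon/\sqrt n)\Gamma\T\Gamma$, and the second is $\Ot(\omega\epsilon/\sqrt n)$. The third is a martingale, and is $\Ot(\Lambda^{-C/2}\epsilon/\sqrt n)$ by (T3). So all singular values of $\Psi_k^{-1}A_k\Gamma$ are at least $\epsilon/(2\sqrt n)$. Since $\norm{A_k\Gamma}\le4$,
\[
\log|\det\Psi_k|\le r\log(8\sqrt n/\epsilon)\le\Lambda/\kappa .
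\]
On the other hand, Lemma~\ref{lem:split} gives $\log|\det\Psi_k|=\eta\sum_{i<k}\tr\Omega_i+\Ot(\omega)$. Taking $k=\lceil K/4\rceil$, we find $l<K/4$ with $\tr\Omega_l\le8/(\kappa\Lambda^2)$. By \eqref{eq:coarse}, $\norm{\Omega_k}\le8/(\kappa\Lambda^2)+\Ot(\omega)$ for all $k\ge l$. The claim follows from \eqref{eq:blocks}.
\end{proof}

Let $\G_k$ be the event that the conclusions of Lemmas~\ref{lem:init}--\ref{lem:growth} hold up to time $k$. Then $\mathbb P(\G_K)\ge1-\delta/4$. Item 1 of Theorem~\ref{thm:master} follows from \eqref{eq:split} and Lemma~\ref{lem:nuis}. For item 2, take the upper right block of \eqref{eq:key}. The first two terms vanish there, and $\norm{\hat E_i\tilde Z_i}_*\lesssim\lambda u+u/\sqrt n$ by \eqref{eq:Esplit}.

\subsection{Proofs for local convergence}
It remains to prove item 3. Work on $\G_k$ with $k\ge K/4$, and drop the index $k$.

\begin{lemma}\label{lem:pl}
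$\norm{U\T R}_F^2+\norm{RV}_F^2\ge\norm R_F^2/(32\kappa^2)-\Ot(u^2/n)$.
\end{lemma}
\begin{proof}
Write matrices in $2\times2$ block form in the singular bases of $X$, with the top $r$ directions first. Let $P$ project onto the row space of $A$. Then $UPV\T$ has rank at most $r$, and $W(I-P)=\tilde W(I-P)$. By the Eckart--Young theorem,
\[
\norm{X_{22}}_F\le\norm{U(I-P)V\T}_F\le\norm{\tilde W(I-P)\tilde W\T}_F\le\norm{\tilde Z}_F\lesssim u/\sqrt n .
\]
Lemma~\ref{lem:growth} shows that $\sigma_r(X)$ and $\sigma_r(Y_{11})$ are at least $1/(2\kappa)$. Since $Y$ has rank $r$, we have $Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}=R_{21}Y_{11}^{-1}R_{12}$. Thus $\norm{Y_{22}}_F\le\frac12\norm{R_{12}}_F$, and
\[
\norm R_F^2\le2\big(\norm{R_{11}}_F^2+\norm{R_{12}}_F^2+\norm{R_{21}}_F^2\big)+2\norm{X_{22}}_F^2 .
\]
Finally, $UU\T\succeq XX\T/4$ and $VV\T\succeq X\T X/4$. So the left side of the lemma is at least $1/(16\kappa^2)$ times the sum in parentheses.
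\end{proof}

Expanding one step gives
\begin{equation}\label{eq:Rstep}
R_{k+1}=R-\eta(UU\T S+SVV\T)-\eta^2SX\T S-D_k,
\end{equation}
where $D_k=\Xi_U(V+\eta S\T U)\T+(U+\eta SV)\Xi_V\T+\Xi_U\Xi_V\T$. The two blocks $\Xi_U,\Xi_V$ of $\Xi_k$ are conditionally independent, so $D_k$ is centered. Let $w_j$ be the columns of $W$. By \eqref{eq:sums}, $c_j\le\eta u\norm S\norm{w_j}/\sqrt h$. Also $\sum_j\norm{w_j}^3\le\norm W_F\norm{W\T W}_F\lesssim\sqrt{1+u}$. Hence
\begin{equation}\label{eq:Dvar}
\E\big[\norm{D_k}_F^2\mid\F_k\big]\le\sum_j\big(4c_j\norm{w_j}^2+c_j^2\big)\lesssim\eta u\sqrt{\frac{1+u}h}\,\norm S\le\frac{\eta u}{\sqrt n}\norm S .
\end{equation}
Square \eqref{eq:Rstep}, and use $\norm{WW\T}_F\lesssim1$ and Lemma~\ref{lem:pl}. This gives
\[
\E\big[\norm{R_{k+1}}_F^2\mid\F_k\big]\le\Big(1-\frac\eta{16\kappa^2}\Big)\norm R_F^2+\eta\,\Ot\Big(\frac{u^2}n+\norm R_F\norm E+\eta\big(\norm R_F+\norm E\big)^2+\frac{u\norm S}{\sqrt n}\Big).
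\]
Since $\norm S\le\norm R_F+\norm E$ and $\eta\le\Lambda^{-C}$, Young's inequality proves item 3. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Here $n=2d$ and $\Lambda=O(\log^2d)$, and Assumption~\ref{asm} holds for large $d$. We write $\sm$ for a quantity of size $O(d^{-c})$, for some fixed $c>0$ and uniformly in $k$. Multiplying such a term by a power of $\Lambda$, or summing it over $k$ with weight $\eta$, gives another such term. All events used below have probability tending to one.

Put $s=\lceil u\rceil$ and $H=(\A^*\A-I)Y$. We condition on an operator that has RIP with rank $2s$ and constant $O(\sqrt{sd/m})$, and with rank 2 and constant $O(\sqrt{d/m})$. By \eqref{eq:gauss} and chi-square concentration, we may also assume that all rows and columns of $H$ have squared norm $(1+\sm)d/m$. Thus
\begin{equation}\label{eq:H}
\norm H\lesssim\sqrt{d/m},\qquad(\hat H^2)_{ii}=(1+\sm)\,d/m\quad\text{for all }i.
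\end{equation}
We use the modified iteration from the proof of Theorem~\ref{thm:rip}, which is the true one on $\G_k$. Appendix~\ref{app:master} applies to it with $\sqrt{d/m}\le\lambda\lesssim\sqrt{d/m}$, and Corollary~\ref{cor} applies with $\phi=ud/m$. We have $\omega^2\lesssim(1+u)d/m$, so the conditions on the exponents give
\begin{equation}\label{eq:small}
\omega,\quad\theta,\quad\lambda u,\quad\omega^2u/\theta,\quad n^{-1/2}/\lambda^2\quad\text{are all }\sm .
\end{equation}
Since $r=1$, the vector $p=P_+\T$ has entries $\pm n^{-1/2}$, and $A_k$ is a row vector. The quantities $\Omega_k$, $Q_k$ and $\Psi_k$ are scalars, with $\Psi_k\ge1/2$.

\medskip\emph{Step 1: the signal is shared among the neurons as it was initially.} We claim that
\begin{equation}\label{eq:profile}
\norm{A_k/\Psi_k-A_0}\le\sm\cdot\epsilon/\sqrt n .
\end{equation}
Fix a small $\varsigma>0$. Stop when $\G_k$ fails or $\norm{W_k}>d^\varsigma\Psi_k\epsilon/\sqrt n$. By \eqref{eq:blocks}, each row of $\hat S_k$ has norm $\lesssim n^{-1/2}+\omega\lesssim\omega$. Also $\sqrt{n/h}\lesssim\omega$. Before the stopping time, \eqref{eq:sums} therefore bounds all row and column sums of the variances of $\Xi_k/\Psi_{k+1}$ by $\eta\,\Ot(u\omega d^\varsigma\epsilon/n)$.

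By (T1), the partial sums of $\Pi_{k+1}\Xi_k/\Psi_{k+1}$ and of $P_+\Xi_k/\Psi_{k+1}$ have norm
\[
\lesssim\frac\epsilon{\sqrt n}\Big(d^{\varsigma/2}(\omega^2u/\theta)^{1/4}+\sqrt{u/(\theta h)}\Big)=\sm\cdot\frac\epsilon{\sqrt n},
\]
if $\varsigma$ is small enough. Apply (T4) to $\tilde W_k/\Psi_k$, with the maps $L_k/Q_k$. This gives $\norm{\tilde W_k}/\Psi_k\lesssim\epsilon/\sqrt n$. Now \eqref{eq:duhamel} yields \eqref{eq:profile}. By \eqref{eq:split}, $\norm{W_k}\lesssim\Psi_k\epsilon/\sqrt n$ up to and including the stopping time. So the new stopping condition is never met.

Put $b_k=\Psi_k\norm{A_0}$ and $\nu=\norm{A_0}_1/(\sqrt h\norm{A_0})$. Since $\norm{A_0}\ge\epsilon/(2\sqrt n)$, we obtain $\norm{A_k}=b_k+\sm$ and $\norm{A_k}_1=\sqrt h\,(\nu b_k+\sm)$. Moreover, $b_{k+1}=Q_kb_k$ and $b_0=\sm$, so Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:tele}
\eta\sum_{i<k}\Omega_ib_i=b_k+\sm .
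\end{equation}
The entries of $A_0$ are i.i.d. After normalizing to unit variance, each is a sum of $n$ independent centered terms bounded by $(1+\sqrt{u/\theta})/\sqrt n=\sm$. They are thus asymptotically standard normal, with bounded fourth moments. Chebyshev's inequality shows that $\nu\to\sqrt{2/\pi}$ in probability.

\medskip\emph{Step 2: the total rounding variance.} By \eqref{eq:split}, $G_k=\hat S_k(p+F_k)A_k+\hat S_k\tilde W_k$. Here $\hat S_k(p+F_k)=\Omega_kp+\Ot(\omega)$, and $\norm{\hat S_k\tilde W_k}_F\lesssim\norm{\tilde W_k}+\lambda\sqrt u=\sm$. Hence $\norm{G_k-\Omega_kpA_k}_F=\sm$. Using $\Delta\norm\cdot_1\le u\norm\cdot_F$ and $|\Omega_k|=\Omega_k+\sm$, we find
\[
\Delta\norm{G_k}_1=u(\nu\,\Omega_kb_k+\sm).
\]
The two bounds in \eqref{eq:var} differ in total by $\eta^2\norm{G_k}_F^2=\sm\cdot\eta u$. So \eqref{eq:tele} gives
\begin{equation}\label{eq:heat}
\sum_{i<k}\tr N_i=u(\nu b_k+\sm).
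\end{equation}

\medskip\emph{Step 3: the part of the data fitted by the nuisance.} By \eqref{eq:blocks}, $R_k=\Omega_kY+\Ot(\omega)$. The matrix $R_k-\Omega_kY+\tilde X_k$ has rank at most 3, and $\norm{\tilde X_k}_*\lesssim\lambda u$. Hence $\norm{R_k-\Omega_kY}_*=\sm$. The inequality \eqref{eq:rip} with $s=1$ then gives
\[
\norm{E_k-\Omega_kH}\le\sm\cdot\lambda .
\]
Pair \eqref{eq:key} with $\hat H/2$, whose diagonal is zero. Since $\tr\tilde Z_i\lesssim u$, we get from \eqref{eq:small}
\[
\ip H{\tilde X_k}=\eta\sum_{i<k}\tr(\hat H\hat E_i\tilde Z_i)+\sm\cdot\phi=\eta\sum_{i<k}\Omega_i\tr(\hat H^2\tilde Z_i)+\sm\cdot\phi .
\]
By \eqref{eq:key} again, $\tilde Z_i$ differs from the diagonal matrix $\sum_{l<i}N_l$ by $\Ot_*(\theta u+\lambda u)$. So \eqref{eq:H} and \eqref{eq:heat} give $\tr(\hat H^2\tilde Z_i)=\phi(\nu b_i+\sm)$. A second use of \eqref{eq:tele} yields
\begin{equation}\label{eq:fit}
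\ip H{\tilde X_k}=\phi(\nu b_k+\sm).
\end{equation}

\medskip\emph{Step 4: the limiting shrinkage.} Let $k_0=\lceil K/2\rceil$. Corollary~\ref{cor} and Markov's inequality give $\norm{R_{k_0}}_F=\sm$ with probability tending to one. By \eqref{eq:coarse} and \eqref{eq:blocks}, we then have $\Omega_k=\sm$, and so $b_k=\sqrt2+\sm$, for all $k\ge k_0$. For these $k$, the matrices $U_kU_k\T$ and $V_kV_k\T$ are within $\sm$ of $YY\T$ and $Y\T Y$ in operator norm.

Put $z_k=\ip{R_k}Y-\sqrt2\,\nu\phi$. We have
\[
\ip{S_k}Y=\ip{R_k}{Y+H}=\ip{R_k}Y-\ip{\tilde X_k}H+\ip{R_k+\tilde X_k}H .
\]
The last term is $\lesssim\lambda(\norm{R_k}_F+u/\sqrt n)$, because $\rank(R_k+\tilde X_k)\le3$. By \eqref{eq:fit}, it follows that $\ip{S_k}Y=z_k+\sm\cdot(\phi+\norm{R_k}_F)$. Also $\norm{S_k}\lesssim\phi+\norm{R_k}_F$ by \eqref{eq:Ebound}. Pairing \eqref{eq:Rstep} with $Y$ now gives
\[
z_{k+1}=(1-2\eta)z_k+\eta\cdot\sm\cdot(\phi+\norm{R_k}_F)-\ip{D_k}Y .
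\]
Unroll this recursion from $k_0$ to $K$. Multiply the $k$th forcing term by the indicator that all preceding bounds hold up to time $k$. The indicator is $\F_k$-measurable, and with probability tending to one it equals one for every $k$.

The initial term $(1-2\eta)^{K-k_0}z_{k_0}$ is smaller than every power of $d$. By Corollary~\ref{cor}, the sum of the drift errors has expected absolute value $\sm\cdot\phi$. By \eqref{eq:Dvar} and Corollary~\ref{cor}, the martingale term has variance $\lesssim u\sqrt{(1+u)/h}\;\phi=\sm\cdot\phi^2$. Thus $z_K/\phi\to0$ in probability. Since $\sqrt2\,\nu\to2/\sqrt\pi$, the theorem follows. \qed

\end{document}
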